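# One Binder Parameter Recognizes Hybrid's Syntactic Functionals at All Simple Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid represents syntax with binders in Isabelle/HOL, and its predicate abstr singles out the functions on terms that represent syntax. Martin and Felty reduced the two-argument version of this predicate to the one-argument version. We ask whether the *order* of the arguments can be reduced as well as their number. We work with closed simply typed terms over Hybrid's constructors. A type $\tau$ *tests* a type $\sigma$ if a function on the terms of type $\sigma$ is λ-definable whenever its composites with all λ-definable maps $\tau\to\sigma$ are. We prove that this happens exactly when $\operatorname{ord}\tau\ge\min(\operatorname{ord}\sigma,2)$. Thus the type of Hybrid's binder tests every simple type, and no type of lower order does. We also extend the reduction of Martin and Felty to all simple types. Two consequences follow: a recursive characterization of abstr at all simple types from two of its instances, and the density of second-order contexts in the free cartesian closed category on one object.

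## 1 Introduction

Hybrid [1, 15] is a theory in Isabelle/HOL for reasoning with higher-order abstract syntax (HOAS). It provides a type expr of terms and a binder $\mathsf{LAM}$ of type $(\mathsf{expr}\to\mathsf{expr})\to\mathsf{expr}$. Most functions on expr do not represent syntax, since they may inspect their argument. The predicate abstr selects the *syntactic* functions, which only insert their argument into a fixed term. The aim of this paper is to recognize syntactic functions at every simple type over expr.

Martin and Felty [15, Sect. 7] completed Hybrid's interface by proving that a function of two terms is syntactic if all its one-argument slices are. This removes the need for a separate predicate at each arity. The same need arises at each order. A constructor that binds a function variable takes an argument of type $(\mathsf{expr}\to\mathsf{expr})\to\mathsf{expr}$, a constructor that binds a variable of that type takes an argument of the next order, and so on. Fixing arguments does not help with this second hierarchy.

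There is another way to restrict a function $\Phi$: let its argument range over a syntactic family $W\,y$, and ask whether $\Phi(W\,y)$ is syntactic in the parameter $y$. How complicated must the type of $y$ be for these tests to detect every non-syntactic $\Phi$?

Parameters of order 0 are inadequate for arguments of order 1, and parameters of order 1 are inadequate for arguments of order 2. We show that the pattern stops there. **A single parameter of the type of $\mathsf{LAM}$ suffices for arguments of every simple type.** The main step is to show that a function passing these tests respects untyped β-conversion, and is therefore computed by an untyped λ-term. That term is then shown to be convertible to a typed one.

Section 2 states the results. Section 3 encodes typed terms as Hybrid terms, and Sect. 4 uses the encoding to extend the slice lemma to all types. Sections 5 and 6 treat arguments of first order and of arbitrary order. Section 7 completes the classification and derives the density theorem. Section 8 returns to the function spaces of HOL, and Sect. 9 discusses related work. The proofs have not been formalized in Isabelle.

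## 2 An Abstract View of Testing

Types are built with $\to$ from one base type $o$, which stands for expr. We put $\operatorname{ord}o=0$ and $\operatorname{ord}(\sigma\to\tau)=\max(\operatorname{ord}\sigma+1,\operatorname{ord}\tau)$, and abbreviate
$$\mathbf 1=o\to o,\qquad \mathbf 2=(o\to o)\to o.$$
Hybrid's signature $\Sigma$ has the constants $\mathsf{CON}\,a$, $\mathsf{VAR}\,n$ (for $n\in\mathbb N$) and $\mathsf{ERR}$ of type $o$, together with $\mathsf{APP}:o\to o\to o$ and $\mathsf{LAM}:\mathbf 2$. We write $s\cdot t$ for $\mathsf{APP}\,s\,t$, associating to the left, and $\mathsf{LAM}\,z.\,s$ for $\mathsf{LAM}(\lambda z.s)$.

*Terms* are simply typed λ-terms over $\Sigma$, identified up to βη-conversion. The constants satisfy no equations, so $(\mathsf{LAM}\,z.\,s)\cdot t$ is not a redex. Statements about the shape or size of a term refer to its η-long β-normal form. A term of type $o$ is called *ground*. It has the form $h\,N_1\dots N_m$, where the variable or constant $h$ is its *head*. We write $T_\sigma$ for the set of closed terms of type $\sigma$.

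**Definition 1.** A function $F:T_{\sigma_1}\times\dots\times T_{\sigma_n}\to T_\rho$ is *syntactic* if there is a closed term $M$ such that $F(\vec t\,)=M\,\vec t$ for all $\vec t$.

A function $\Phi:T_\sigma\to T_o$ *passes the $\tau$-test* if $y\mapsto\Phi(W\,y)$ is syntactic for every $W\in T_{\tau\to\sigma}$. The type $\tau$ *tests* $\sigma$ if every $\Phi:T_\sigma\to T_o$ that passes the $\tau$-test is syntactic.

The functions here are arbitrary set-theoretic functions. No uniformity is required of the terms that witness the individual tests.

**Theorem 2 (Slices).** *A function $F:T_{\sigma_1}\times\dots\times T_{\sigma_n}\to T_\rho$ is syntactic if and only if every function obtained by fixing all but one of its arguments is syntactic.*

**Theorem 3 (Tests).** *A type $\tau$ tests a type $\sigma$ if and only if $\operatorname{ord}\tau\ge\min(\operatorname{ord}\sigma,2)$.*

The lemma of Martin and Felty is Theorem 2 with $n=2$ and all types equal to $o$.

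## 3 Codes for Typed Terms

We use the reflection and reification maps of normalization by evaluation [6, 8].

**Definition 4.** Given terms $a:o\to o\to o$ and $l:\mathbf 2$, define ${\uparrow_\sigma}:o\to\sigma$ and ${\downarrow_\sigma}:\sigma\to o$ as follows. At type $o$ both are the identity, and
$$\uparrow_{\sigma\to\tau}m=\lambda x.\,{\uparrow_\tau}\bigl(a\,m\,({\downarrow_\sigma}x)\bigr),\qquad
\downarrow_{\sigma\to\tau}t=l\bigl(\lambda z.\,{\downarrow_\tau}(t\,({\uparrow_\sigma}z))\bigr).$$

We take $a=\mathsf{APP}$ and $l=\mathsf{LAM}$ unless stated otherwise, and usually omit the subscripts.

We first describe the terms obtained by substituting ${\uparrow}v$ for a typed variable. A *labelling* $\Delta$ assigns types to finitely many ground variables.

**Definition 5.** Let $K$ be a ground term whose free variables are labelled by $\Delta$. Write it uniquely as $h\cdot K_1\cdot\ldots\cdot K_k$, where $h$ is not headed by $\mathsf{APP}$. Then $K$ is a *$\Delta$-code* in the following cases.

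1. $h$ is a constant and every $K_j$ is a $\Delta$-code.
2. $h=\mathsf{LAM}\,z.\,K_0$, where $K_0$ is a $(\Delta,z:o)$-code, and $K_1,\dots,K_k$ are $\Delta$-codes.
3. $h$ is a variable labelled $\rho_1\to\dots\to\rho_m\to o$, with $m\le k$. For $j>m$, the term $K_j$ is a $\Delta$-code. For $j\le m$, with $\rho_j=\pi_1\to\dots\to\pi_r\to o$, we have $K_j=\mathsf{LAM}\,z_1.\dots\mathsf{LAM}\,z_r.\,K'_j$ for a $(\Delta,\vec z:\vec\pi)$-code $K'_j$.

**Lemma 6.**

(a) *Let $\Delta=(\vec v:\vec\sigma)$. The map $s\mapsto s[{\uparrow}\vec v/\vec x]$ is a bijection from the ground terms with free variables among $\vec x:\vec\sigma$ onto the $\Delta$-codes.*

(b) *Let $\Delta_1,\Delta_2$ label the same variables and agree wherever neither label is $o$. Let $\Delta$ give each variable its label other than $o$ if it has one, and $o$ otherwise. Then a code for both $\Delta_1$ and $\Delta_2$ is a $\Delta$-code.*

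*Proof.* (a) The substitution commutes with the constants. It turns $x_i\,N_1\dots N_m$ into $v_i\cdot K_1\cdot\ldots\cdot K_m$, where $N_j=\lambda y_1\dots y_r.\,s_j$ gives
$$K_j=\mathsf{LAM}\,z_1.\dots\mathsf{LAM}\,z_r.\;s_j[{\uparrow}\vec v/\vec x,\ {\uparrow}\vec z/\vec y].$$
Every ground term is uniquely $t_0\cdot t_1\cdot\ldots\cdot t_p$, where $t_0$ is a constant, a $\mathsf{LAM}$ term, or a term headed by a variable. These three forms produce exactly the three clauses of Definition 5. The clause and its constituents are determined by $K$ and $\Delta$, so the claim follows by induction.

(b) We use induction on $K$. Only the terms $K'_j$ in clause 3 need attention. Assume by symmetry that $\Delta(h)=\Delta_1(h)$. Then $K'_j$ is a $(\Delta_1,\vec z:\vec\pi)$-code. If $\Delta_2(h)=\Delta(h)$, it is also a $(\Delta_2,\vec z:\vec\pi)$-code. Otherwise $\Delta_2(h)=o$, so $K_j$ is a $\Delta_2$-code and $K'_j$ is a $(\Delta_2,\vec z:o)$-code by clause 2. The induction hypothesis applies in both cases. ∎

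We write $p_i$ for ${\uparrow_\sigma}(\mathsf{VAR}\,i)\in T_\sigma$, leaving $\sigma$ to the context.

**Lemma 7.** *Let $M,N\in T_{\sigma\to\rho}$. Each of the following conditions implies $M=N$.*

(a) *$M({\uparrow}v)=N({\uparrow}v)$ for a ground variable $v$.*

(b) *$M\,p_0=N\,p_0$ and $M\,p_1=N\,p_1$.*

*Proof.* For (a), supply the remaining arguments in the form ${\uparrow}\vec w$ with fresh $\vec w$, and use Lemma 6(a). For (b), substituting a constant for $v$ creates no redex. The occurrences of $v$ in $M({\uparrow}v)$ are therefore exactly the positions at which $M\,p_0$ and $M\,p_1$ differ. These two values thus determine $M({\uparrow}v)$, and (a) applies. ∎

In particular, closed terms are determined by their values on closed arguments, and open terms by their closed instances. We refer to this as *extensionality*.

## 4 Slices at All Types

*Proof of Theorem 2.* The slices of a syntactic function are clearly syntactic. For the converse, first let $F:T_\sigma\times T_\tau\to T_\rho$, and choose closed terms with
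$$F(s,t)=M_s\,t=N_t\,s.$$
For $m\in\mathbb N$, put $H_m=\lambda x\,v.\,(N_{p_m}x)[v/\mathsf{VAR}\,m]$. For fixed $s$ and all sufficiently large $m$, the constant $\mathsf{VAR}\,m$ occurs in neither $s$ nor $M_s$. Replacing it by $v$ in $M_s\,p_m=N_{p_m}s$ then gives $M_s({\uparrow}v)=H_m\,s\,v$.

Taking $s=p_0$ and $s=p_1$, we see from Lemma 7(b) that $H_m$ is eventually equal to a fixed term $H$. Hence
$$M_s({\uparrow}v)=H\,s\,v\qquad\text{for every }s\in T_\sigma. \tag{1}$$

Write $\rho=\vec\rho\to o$, and consider $K=H\,({\uparrow}u)\,v\,({\uparrow}\vec w)$ for distinct ground variables $u,v,\vec w$. This is a code for $(u:\sigma,\ v:o,\ \vec w:\vec\rho)$.

Choose $i$ such that $\mathsf{VAR}\,i$ does not occur in $H$. Take $s=p_i$ in (1) and replace $\mathsf{VAR}\,i$ by $u$. This gives
$$K=M_{p_i}[u/\mathsf{VAR}\,i]\;({\uparrow}v)\,({\uparrow}\vec w),$$
so $K$ is also a code for $(u:o,\ v:\tau,\ \vec w:\vec\rho)$.

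By Lemma 6, there is a closed $G$ with $K=G\,({\uparrow}u)\,({\uparrow}v)\,({\uparrow}\vec w)$. Injectivity for the first labelling gives $H\,x\,v=G\,x\,({\uparrow}v)$. By (1) and Lemma 7(a), $M_s=G\,s$ for every $s$. Thus $G$ defines $F$.

By extensionality, this binary case says that a function $f:T_\sigma\to T_{\tau\to\rho}$ is syntactic if every function $s\mapsto f(s)\,t$ is. For $n$ arguments, induction provides closed terms $f(s)$ defining the functions $F(s,-,\dots,-)$. Applying the preceding statement $n-1$ times shows that $f$ is syntactic, and hence so is $F$. ∎

Theorem 2 lets us pass from tests with one parameter to terms with many free variables.

**Definition 8.** Let $\mathcal K$ be a set of types. A *$\mathcal K$-term* is a term, of any type, whose free variables have types in $\mathcal K$. A *$\mathcal K$-natural operation* on $\sigma_1,\dots,\sigma_n$ maps tuples of $\mathcal K$-terms of these types to ground $\mathcal K$-terms, and satisfies
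$$\Phi(\vec t\,\theta)=\Phi(\vec t\,)\theta$$
for every substitution $\theta$ of $\mathcal K$-terms for variables. It is *definable* if there is a closed term $M$ with $\Phi(\vec t\,)=M\,\vec t$ for all $\vec t$.

Naturality for renamings implies that every free variable of $\Phi(\vec t\,)$ is free in $\vec t$.

**Lemma 9.** *If $\Phi:T_\sigma\to T_o$ passes the $\tau$-test for every $\tau\in\mathcal K$, then it extends to a $\mathcal K$-natural operation.*

*Proof.* Let $t$ be a $\mathcal K$-term with free variables $\vec y$. The function $\vec s\mapsto\Phi(t[\vec s/\vec y])$ has syntactic slices, so it is syntactic by Theorem 2. There is therefore a ground term $\Phi(t)$, with free variables among $\vec y$, such that $\Phi(t)\delta=\Phi(t\delta)$ for every closing substitution $\delta$. The terms $\Phi(t\theta)$ and $\Phi(t)\theta$ have the same closed instances, so they are equal by extensionality. ∎

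## 5 First-Order Arguments

We now show that variables of types $o$ and $\mathbf 1$ suffice for an argument of type $o^n\to o$. The case $n=2$ will supply the binary variables needed in Sect. 6.

Fix $n$, and represent an argument $\lambda x_1\dots x_n.\,t$ by its *body* $t$. We call the $x_i$ *holes* and the other free variables *parameters*. In this section, parameters have type $o$ or $\mathbf 1$, and substitutions replace them by terms without holes. Every occurrence of a hole in $t\theta$ is a *copy* of exactly one occurrence in $t$, as one sees by giving the occurrences distinct names before substituting.

For the induction, we allow an operation to depend on some chosen occurrences of holes.

**Definition 10.** Let $I=(i_1,\dots,i_r)$ be a sequence in $\{1,\dots,n\}$. An *$I$-marked body* $(t,\vec q)$ is a body together with an occurrence $q_j$ of $x_{i_j}$ for each $j$. The $q_j$ need not be distinct.

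An *$I$-marked operation* $\Theta$ maps $I$-marked bodies to ground terms without holes, and satisfies
$$\Theta(t\theta,\vec q\,')=\Theta(t,\vec q)\theta$$
whenever each $q'_j$ is a copy of $q_j$. Its values may contain constants from a finite set $Z$ of new ground constants. These never occur in bodies or substitutions.

Again, every parameter of $\Theta(t,\vec q)$ occurs in $t$. For a chosen ground parameter $w$, write $s\sqsubseteq s'$ if $s'$ is obtained by grafting ground terms at the occurrences of $w$ in $s$. Different occurrences may receive different terms, and grafting may capture variables.

**Lemma 11.** *Suppose that $w$ does not occur in $t$, and that $t^-$ is obtained from $(t,\vec q)$ by replacing some unmarked occurrences of holes by $w$. Then $\Theta(t^-,\vec q)\sqsubseteq\Theta(t,\vec q)$.*

*Proof.* Form $t^+$ by applying a fresh parameter $e:\mathbf 1$ to each of those occurrences, and let $s=\Theta(t^+,\vec q)$. Then $\Theta(t^-,\vec q)=s[\lambda z.w/e]$ and $\Theta(t,\vec q)=s[\lambda z.z/e]$. The first substitution replaces the outermost subterms headed by $e$ with $w$. The second changes $s$ only within these subterms. ∎

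**Proposition 12.** *For every marked operation $\Theta$ there is a closed term $M$ over $\Sigma\cup Z$ such that $\Theta(t,\vec q)=M(\lambda\vec x.t)$ for all $(t,\vec q)$. In particular, every $\{o,\mathbf 1\}$-natural operation on $o^n\to o$ is definable.*

*Proof.* The second statement is the case where $I$ and $Z$ are empty.

Write $\langle s_1,\dots,s_m\rangle$ for $\mathsf{ERR}\cdot s_1\cdot\ldots\cdot s_m$, and fix a parameter $k:\mathbf 1$. The body $g=k\langle x_1,\dots,x_n\rangle$ has exactly one $I$-marking. We use induction on the size of $\Theta(g)$, for all $I$ and $Z$ together. By renaming, we may assume that the body $t$ under consideration contains none of the auxiliary parameters $k,k_1,\dots,k_r,w$.

*The head of $\Theta(k\,t,\vec q)$ does not depend on $(t,\vec q)$.* Consider
$$b=k\langle k_1x_{i_1},\dots,k_rx_{i_r}\rangle,\qquad d=k\langle k_1t,\dots,k_rt\rangle.$$
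The $j$th mark of $b$ is its $j$th hole. The $j$th mark of $d$ is the occurrence $q_j$ in the $j$th copy of $t$. Let $\xi$ be the head of $\Theta(b)$.

Let $d^-$ be $d$ with all unmarked holes replaced by $w$. It is the instance of $b$ under $k_j\mapsto\lambda z.\,k_j\,t_j$, where $t_j$ is $t$ with $z$ at $q_j$ and $w$ at the other holes. This substitution preserves heads, so $\Theta(d^-)$ has head $\xi$. Since $\xi\ne w$, Lemma 11 shows that $\Theta(d)$ has head $\xi$.

On the other hand, $d$ is the instance of $k\,t$ under $k\mapsto\lambda z.\,k\langle k_1z,\dots,k_rz\rangle$, which also preserves heads. Hence $\Theta(k\,t,\vec q)$ has head $\xi$. Taking $k\,t=g$ shows that $\xi$ is a constant or $k$.

*Case 1: $\xi$ is a constant.* Substituting the identity for $k$ shows that every value of $\Theta$ has head $\xi$. If $\xi$ is ground, we are done. If $\xi=\mathsf{APP}$, its two arguments define marked operations with smaller values at $g$, and the induction hypothesis applies to both. If $\xi=\mathsf{LAM}$, remove this outer binder and replace its variable by a new constant. We obtain a marked operation with a smaller value at $g$. Apply the induction hypothesis, and bind the new constant again with $\mathsf{LAM}$.

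*Case 2: $\xi=k$.* Write $\Theta(k\,t,\vec q)=k\,S$, so that $\Theta(t,\vec q)=S[\lambda z.z/k]$. Let $t^-$ be $t$ with every hole replaced by $w$. The bodies $k(t\cdot t^-)$ and $k(t\cdot t)$, marked in their left components, are the instances of $k\,t$ under
$$\theta_1=[\lambda z.\,k(z\cdot t^-)/k],\qquad\theta_2=[\lambda z.\,k(z\cdot z)/k].$$
Lemma 11 gives $k(S\theta_1\cdot t^-)\sqsubseteq k(S\theta_2\cdot S\theta_2)$, and hence $t^-\sqsubseteq S\theta_2$.

The terms $S$ and $S\theta_2$ have their outermost occurrences of $k$ at the same positions, and agree outside the subterms there. Since $k$ does not occur in $t^-$, those positions lie at or below occurrences of $w$ in $t^-$. It follows that
$$t^-\sqsubseteq S[\lambda z.z/k]=\Theta(t,\vec q).$$
Thus $\Theta(t,\vec q)$ is $t$ with some term $R_q$ grafted at each occurrence $q$ of a hole.

We have not yet excluded that binders of $t$ capture variables of $R_q$. For an occurrence $q$ of $x_i$, let $\Theta_i(t,\vec q,q)$ be $R_q$ with all such variables replaced by one new constant $\star$. The term $\Theta(t,\vec q)\theta$ is $t\theta$ with $R_q\theta$ grafted at every copy of $q$, and substitution causes no new capture. So $\Theta_i$ is an $(I,i)$-marked operation. Its value at $g$ is a proper subterm of $\Theta(g)$. By induction, it is defined by a closed term $M_i$.

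Since $g$ contains no $\mathsf{LAM}$, the constant $\star$ does not occur in $M_i(\lambda\vec x.g)$. Substituting $\lambda\vec x.g$ for a variable $X$ in $M_iX$ erases no constant, because $g$ uses every hole. Hence $\star$ does not occur in $M_i$. So no capture ever takes place, and $R_q=M_i(\lambda\vec x.t)$ for each occurrence $q$ of $x_i$. We may take $M=\lambda X.\,X\,(M_1X)\dots(M_nX)$. ∎

## 6 Arguments of Arbitrary Order

Throughout this section, $\mathcal K$ contains the four types $o$, $\mathbf 1$, $o\to o\to o$ and $\mathbf 2$, and $\Phi$ is a $\mathcal K$-natural operation on arbitrary types $\sigma_1,\dots,\sigma_n$. The proofs apply both to the signature $\Sigma$ and to the empty signature.

Let $|t|$ be the untyped term obtained by erasing the types from the long normal form of $t$. Constants are treated as free variables for which nothing is substituted. Since η-long terms are closed under substitution and β-reduction,
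$$|t\,s|=_\beta|t|\,|s|,\qquad |t[s/x]|=_\beta|t|\,[\,|s|/x\,].$$
For ground terms, $|s|=_{\beta\eta}|s'|$ implies $s=s'$. Indeed, their βη-normal forms have the same erasure by the Church–Rosser theorem, and the types of the bound variables can be recovered from those of the free variables and constants.

Reserve five variables $a,c:o\to o\to o$, $l:\mathbf 2$ and $f_1,f_2:\mathbf 1$. In this section, $\uparrow$ and $\downarrow$ are built from the variables $a$ and $l$.

**Lemma 13.** *There is an untyped term $U$, closed apart from constants, such that*
$$|\Phi(\vec t\,)|=_\beta U\,|t_1|\dots|t_n|$$
*for all $\mathcal K$-terms $\vec t$ without reserved variables.*

*Proof.* Let $[\![t]\!]$ be the result of applying the following untyped substitution to $|t|$:
$$a\mapsto\lambda m\,n.\,m\,n,\qquad l\mapsto\lambda h.\,h,\qquad c\mapsto\lambda m\,n\,k.\,k\,m\,n,\qquad f_i\mapsto\lambda p.\,p\,(\lambda m_1m_2.\,m_i).$$
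Write $t\approx t'$ for $[\![t]\!]=_\beta[\![t']\!]$. For $\mathcal K$-terms $t,t'$ of the same type $\pi$, write $t\sim t'$ if
$$\Phi(C_1t,\dots,C_nt)\approx\Phi(C_1t',\dots,C_nt')$$
for all $\mathcal K$-terms $C_i:\pi\to\sigma_i$. This equivalence relation has two properties.

- **(R1)** If $t\sim t'$, then $D\,t\sim D\,t'$ for every $\mathcal K$-term $D$. This is immediate from the definition. It allows us to replace $t$ by $t'$ anywhere in a term, including under binders.
- **(R2)** If $\pi\in\mathcal K$ and $t\approx t'$, then $t\sim t'$. To see this, take a fresh $y:\pi$ and put $s=\Phi(C_1y,\dots,C_ny)$. By naturality, the two values to be compared are $s[t/y]$ and $s[t'/y]$.

By (R2) at type $o\to o\to o$,
$$\lambda x_1x_2.\,f_i(c\,x_1x_2)\ \sim\ \lambda x_1x_2.\,x_i. \tag{2}$$
Fix a ground variable $w$, and consider two terms of type $\mathbf 2$:
$$L_1=\lambda g.\,a\,\bigl(l\,(\lambda y.\,f_1(g\,y))\bigr)\,\bigl(f_2(g\,w)\bigr),\qquad
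L_0=\lambda g.\,f_1\bigl(g\,(f_2(g\,w))\bigr).$$
We have $L_1\approx L_0$, so $L_1\sim L_0$ by (R2).

For $h:\mathbf 1$ and $z:o$, let $B$ abbreviate $\lambda y.\,c\,(h\,y)\,z$. This packs a function and its argument into one term of type $\mathbf 1$. By (R1), using (2) in the first and last steps,
$$\lambda h\,z.\,a\,(l\,h)\,z\ \sim\ \lambda h\,z.\,L_1B\ \sim\ \lambda h\,z.\,L_0B\ \sim\ \lambda h\,z.\,h\,z. \tag{3}$$

We next prove, by induction on an arbitrary type $\pi$, that
$$\lambda x.\,{\uparrow_\pi}({\downarrow_\pi}x)\ \sim\ \lambda x.\,x. \tag{4}$$
At $o$ the two sides are equal. At $\pi\to\pi'$ the left side is
$$\lambda x\,y.\;{\uparrow_{\pi'}}\Bigl(a\,\bigl(l\,(\lambda z.\,{\downarrow_{\pi'}}(x\,({\uparrow_\pi}z)))\bigr)\,({\downarrow_\pi}y)\Bigr).$$
By (3) and (R1), this is related to $\lambda x\,y.\,{\uparrow_{\pi'}}({\downarrow_{\pi'}}(x\,({\uparrow_\pi}({\downarrow_\pi}y))))$. The two induction hypotheses and (R1) relate the latter to $\lambda x\,y.\,x\,y$.

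Finally, take fresh ground variables $v_1,\dots,v_n$, and put
$$V=\lambda X_1\dots X_n.\;\Phi({\uparrow}v_1,\dots,{\uparrow}v_n)\,[{\downarrow}X_1/v_1,\dots,{\downarrow}X_n/v_n].$$
The free variables of $V$ are among $a$ and $l$. By (4) in each argument, followed by naturality,
$$\Phi(\vec t\,)\approx\Phi({\uparrow}{\downarrow}t_1,\dots,{\uparrow}{\downarrow}t_n)=V\,\vec t.$$
If $\vec t$ contains no reserved variables, then neither does $\Phi(\vec t\,)$. So $U=[\![V]\!]$ has the required property. ∎

To recover types, we apply $U$ to arguments that use all of their own arguments. Fix two further variables $e:o\to o\to o$ and $d:o$. For $\pi=\rho_1\to\dots\to\rho_m\to o$, define recursively
$$G_\pi=\lambda y_1\dots y_m.\;e\,(y_1\vec G_1)\,\bigl(\cdots\bigl(e\,(y_m\vec G_m)\,(e\,d\,d)\bigr)\cdots\bigr),$$
where $\vec G_j$ lists the terms $G$ for the argument types of $\rho_j$. In particular, $G_o=e\,d\,d$.

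**Lemma 14.** *Let $\mathcal X$ be a finite set of typed variables and $\mathcal Y$ a disjoint finite set of ground variables, neither containing $e$ or $d$. Let $N$ be an untyped term whose free variables, apart from constants, lie in $\mathcal X\cup\mathcal Y$. Let $N^G$ be $N$ with every $x:\pi$ in $\mathcal X$ replaced by $|G_\pi|$.*

*If $N^G=_\beta|s|$ for a ground term $s$, then $N=_{\beta\eta}|M|$ for a ground term $M$ with free variables in $\mathcal X\cup\mathcal Y$.*

*Proof.* We use induction on the size of $s$, for all $\mathcal X$, $\mathcal Y$ and $N$. An untyped term has a head normal form whenever one of its substitution instances does [4, Sect. 8.3]. Thus $N$ reduces to some $\lambda y_1\dots y_r.\,\xi\,N_1\dots N_k$. By the Church–Rosser theorem, β-convertible head normal forms have the same number of initial abstractions, the same head, and equally many arguments, which are pairwise convertible.

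Suppose that $\xi\notin\mathcal X$. Comparison with $|s|$ gives $r=0$ and $s=\xi\,s_1\dots s_k$, with $N_j^G=_\beta|s_j|$. So $\xi$ is a constant or belongs to $\mathcal Y$. If $\xi$ is ground, take $M=\xi$. If $\xi=\mathsf{APP}$, apply the induction hypothesis to $N_1$ and $N_2$. If $s=\mathsf{LAM}\,z.\,s'$, choose $z$ fresh and add it to $\mathcal Y$. Then $(N_1z)^G=_\beta|s'|$, so $N_1z=_{\beta\eta}|M'|$ by induction. We take $M=\mathsf{LAM}\,z.\,M'$.

Suppose now that $\xi\in\mathcal X$ has type $\pi=\rho_1\to\dots\to\rho_m\to o$. Then
$$N^G=_\beta\lambda\vec y.\;|G_\pi|\,N_1^G\dots N_k^G,$$
which has a head normal form with head $e$. If $r>0$ or $k<m$, that form begins with an abstraction. If $k>m$, it gives $e$ more than two arguments. Neither is possible for $|s|$, so $r=0$ and $k=m$.

Comparing arguments now gives $N_j^G\,|\vec G_j|=_\beta|s_j|$ for proper ground subterms $s_j$ of $s$. Add to $\mathcal X$ fresh variables $\vec x_j$ of the argument types of $\rho_j$. The last equation becomes $(N_j\vec x_j)^G=_\beta|s_j|$, so $N_j\vec x_j=_{\beta\eta}|M_j|$ by induction. Take $M=\xi\,(\lambda\vec x_1.M_1)\dots(\lambda\vec x_m.M_m)$. ∎

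**Proposition 15.** *If $\mathcal K$ contains $o$, $\mathbf 1$, $o\to o\to o$ and $\mathbf 2$, then every $\mathcal K$-natural operation is definable.*

*Proof.* Take $U$ from Lemma 13, and let $N=U\,X_1\dots X_n$ with $\mathcal X=\{X_1:\sigma_1,\dots,X_n:\sigma_n\}$. Then $N^G=_\beta|\Phi(G_{\sigma_1},\dots,G_{\sigma_n})|$. By Lemma 14, $N=_{\beta\eta}|M|$ for a ground term $M$ with free variables in $\mathcal X$. For $\vec t$ without reserved variables, we obtain
$$|\Phi(\vec t\,)|=_\beta U\,|t_1|\dots|t_n|=_{\beta\eta}\bigl|M[\vec t/\vec X]\bigr|.$$
Hence $\Phi(\vec t\,)=(\lambda\vec X.M)\,\vec t$. Naturality for renamings removes the restriction on $\vec t$. ∎

## 7 Classification of the Test Types

A type $\tau'$ is a *retract* of $\tau$ if there are closed terms $i:\tau'\to\tau$ and $r:\tau\to\tau'$ with $r(i\,x)=x$.

**Lemma 16.**

(a) *A function that passes the $\tau$-test passes the test for every retract of $\tau$.*

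(b) *A type that tests $\sigma$ tests every retract of $\sigma$.*

(c) *The types $o$, $\mathbf 1$, $\mathbf 2$ are retracts of all types of order at least $0$, $1$, $2$, respectively.*

*Proof.* For (a), use $\Phi\circ W=(\Phi\circ W\circ r)\circ i$. For (b), if $\Phi$ passes the test then so does $\Phi\circ r$, and $\Phi=(\Phi\circ r)\circ i$.

For (c), every type has a closed term over $\Sigma$. Adding dummy arguments therefore makes $o$ and each $\rho_j\to o$ retracts of $\rho_1\to\dots\to\rho_m\to o$. Moreover, if $\pi$ is a retract of $\rho_j$, then $\pi\to o$ is a retract of $\rho_j\to o$. The three claims follow in turn. ∎

**Lemma 17.**

(a) *The type $o$ does not test $\mathbf 1$.*

(b) *There is a family of continuum many non-syntactic functions $T_{\mathbf 2}\to T_o$, each of which passes the $\tau$-test for every $\tau$ of order at most 1.*

*Proof.* (a) Let $\Phi(\lambda x.s)$ be $\mathsf{VAR}\,0$ if $x$ occurs in $s$, and $\mathsf{VAR}\,1$ otherwise. Ground substitution does not affect this condition, so $\Phi\circ W$ is constant for every $W\in T_{o\to\mathbf 1}$. The function $\Phi$ is not constant, but it agrees with a constant function at $p_0$ and $p_1$. By Lemma 7, it is not syntactic.

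(b) In a term $t=\lambda g.s$ of type $\mathbf 2$, say that an occurrence of $g$ has *depth* $j$ if it lies within the arguments of exactly $j-1$ other occurrences of $g$. For $A\subseteq\{2,3,\dots\}$ and $u:\mathbf 1$, let $\Phi_A(t,u)$ be $s$ with the occurrences of $g$ whose depth is in $A$ replaced by $u$, and the others by the identity.

Substituting for a variable of order at most 1 may copy or delete occurrences of $g$, but it does not change their depth. So $\Phi_A$ is natural for the set of types of order at most 1. In particular, each function $t\mapsto\Phi_A(t,\lambda z.\,\mathsf{ERR}\cdot z)$ on $T_{\mathbf 2}$ passes the stated tests.

The values at the terms $\lambda g.\,g^j\,\mathsf{ERR}$ determine $A$, so these functions are distinct. They all agree at $p_0$ and $p_1$, since $p_i=\lambda g.\,\mathsf{VAR}\,i\cdot(\mathsf{LAM}\,z.\,g\,z)$. By Lemma 7, at most one of them is syntactic. ∎

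*Proof of Theorem 3.* Suppose that $\operatorname{ord}\tau<\min(\operatorname{ord}\sigma,2)$. Then either $\tau=o$ and $\mathbf 1$ is a retract of $\sigma$, or $\operatorname{ord}\tau=1$ and $\mathbf 2$ is a retract of $\sigma$. By Lemmas 16(b) and 17, $\tau$ does not test $\sigma$.

Conversely, suppose that $\operatorname{ord}\tau\ge\min(\operatorname{ord}\sigma,2)$ and that $\Phi:T_\sigma\to T_o$ passes the $\tau$-test. We use Lemma 16(a) and (c) in each case.

If $\sigma=o$, then $\Phi$ passes the $o$-test, and we take $W$ to be the identity.

If $\operatorname{ord}\sigma=1$, then $\Phi$ passes the tests for $o$ and $\mathbf 1$. It is syntactic by Lemma 9 and Proposition 12.

If $\operatorname{ord}\sigma\ge2$, then $\Phi$ passes the tests for $o$, $\mathbf 1$ and $\mathbf 2$. For every closed $W:(o\to o\to o)\to\sigma$, the function $\Phi\circ W$ passes the $\tau$-test, so it is syntactic by the previous case. Thus $\Phi$ also passes the test for $o\to o\to o$. It is syntactic by Lemma 9 and Proposition 15. ∎

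The same threshold applies to the pure λ-calculus. Let $\mathcal C$ be the free cartesian closed category on one object, presented by contexts and substitutions of terms without constants. Let $\mathcal C_k$ be its full subcategory of contexts whose variables have order at most $k$. This subcategory is *dense* [12] if the functor $\Gamma\mapsto\mathcal C(-,\Gamma)$, from $\mathcal C$ to presheaves on $\mathcal C_k$, is full and faithful.

**Corollary 18.** *The subcategory $\mathcal C_2$ is dense in $\mathcal C$, and $\mathcal C_1$ is not.*

*Proof.* The functor preserves products, so it suffices to consider morphisms into a single type $\rho$. A pure term is determined by its value on arguments ${\uparrow}\vec v$ built from fresh variables $a,l,\vec v$, all of order at most 2. This follows from Lemma 6(a) on substituting $\mathsf{APP},\mathsf{LAM}$ for $a,l$ and encoding any other free variables. Faithfulness follows.

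Let $\Psi:\mathcal C(-,\Gamma)\to\mathcal C(-,\rho)$ be a natural transformation on $\mathcal C_2$. Supplying the remaining arguments gives an operation $(\vec t,\vec r)\mapsto\Psi(\vec t\,)\,\vec r$ that is natural for the types of order at most 2. By Proposition 15 for the empty signature, it is defined by a pure closed term $M$. Taking $\vec r={\uparrow}\vec v$ as above gives $\Psi(\vec t\,)=M\,\vec t$. This proves fullness.

On $\mathcal C_1$, the operations $\Phi_A$ give natural transformations from $\mathcal C(-,\mathbf 2\times\mathbf 1)$ to $\mathcal C(-,o)$. They are distinguished by the arguments $(\lambda g.\,g^jw,\ u)$, for variables $w$ and $u$. There are continuum many of them, whereas the hom-sets of $\mathcal C$ are countable. ∎

## 8 Characterizing “abstr” at All Types

We now return to HOL. Let $D_\sigma$ be the full type hierarchy over $D_o=\mathsf{expr}$, and let $\mathrm{val}(t)\in D_\sigma$ be the value of $t\in T_\sigma$. This section uses the adequacy of Hybrid: val maps $T_o$ bijectively onto expr, and maps $T_{\mathbf 1}$ onto the functions satisfying abstr [14, Sect. 3.4; 15, Sect. 2].

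Define the relation $x\triangleright t$, read “$x$ represents $t$”, between $D_\sigma$ and $T_\sigma$. At type $o$ it means $x=\mathrm{val}(t)$. At function types, $F\triangleright M$ means that $x\triangleright t$ implies $F\,x\triangleright M\,t$. Put
$$\mathsf{abstr}_\sigma\,x\iff\exists t.\ x\triangleright t.$$
At type $\mathbf 1$ this is Hybrid's abstr. At higher types it places no condition on the values of a functional at non-syntactic arguments.

Every constant represents itself. For $\mathsf{LAM}$, this is because $h\triangleright t$ at type $\mathbf 1$ forces $h=\mathrm{val}(t)$. The fundamental lemma of logical relations then gives $\mathrm{val}(t)\triangleright t$ for every closed $t$. By induction on types and extensionality, each element represents at most one term.

**Corollary 19.** *For all simple types $\sigma,\tau,\rho$ over expr,*

(a) $\mathsf{abstr}_{\sigma\to\rho}\,F\iff\forall W.\ \mathsf{abstr}_{\mathbf 2\to\sigma}\,W\Rightarrow\mathsf{abstr}_{\mathbf 2\to\rho}\,(F\circ W)$;

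(b) $\mathsf{abstr}_{\sigma\to\tau\to\rho}\,F\iff\bigl(\forall x.\ \mathsf{abstr}_\sigma\,x\Rightarrow\mathsf{abstr}_{\tau\to\rho}(F\,x)\bigr)\wedge\bigl(\forall y.\ \mathsf{abstr}_\tau\,y\Rightarrow\mathsf{abstr}_{\sigma\to\rho}(\lambda x.\,F\,x\,y)\bigr)$.

*Proof.* The implications from left to right are immediate.

For the converse in (a), we first show that $F$ induces a function on terms. Suppose that $x$ and $x'$ both represent $s$. Let $W\,y=x'$ if $y\triangleright p_2$, and $W\,y=x$ otherwise. Then $W\triangleright\lambda y.s$, so $F\circ W$ represents some $M$. Now $F\,x$ represents both $M\,p_0$ and $M\,p_1$, so these terms are equal and $M$ is constant by Lemma 7. Since $F\,x'\triangleright M\,p_2$, the elements $F\,x$ and $F\,x'$ represent the same term. Call it $\Phi(s)$.

Applying the hypothesis to the values of closed terms $W$ shows that $s\mapsto\Phi(s)\,\vec r$ passes the $\mathbf 2$-test, for each full list $\vec r$ of closed arguments. By Theorems 3 and 2 and extensionality, $\Phi$ is defined by a closed term. The element $F$ represents that term.

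For (b), let $x\triangleright s$ and $y\triangleright t$. The two hypotheses show that $F\,x\,y$ represents a term that depends only on $s$ and $t$, and that the resulting function has syntactic slices. Theorem 2 applies. ∎

The predicate $\mathsf{abstr}_o$ is always true. Given $\mathsf{abstr}_{\mathbf 2}$ and $\mathsf{abstr}_{\mathbf 2\to o}$, the corollary therefore determines $\mathsf{abstr}_\pi$ and $\mathsf{abstr}_{\mathbf 2\to\pi}$ for every $\pi$ by simultaneous recursion. For $\pi=\sigma\to\rho$, part (a) gives the first, and part (b) at type $\mathbf 2\to\sigma\to\rho$ then gives the second. Neither clause mentions terms or de Bruijn indices.

## 9 Conclusion

Syntactic functionals over Hybrid's signature can be recognized one argument at a time, and each argument can be tested with one parameter of the type of $\mathsf{LAM}$. The closest earlier result is the slice lemma of Martin and Felty [15], which covers ground arguments. Barendregt, Bergstra, Klop and Volken [5] studied the related passage from local to global representability in models of the untyped λ-calculus. The use of fresh names in the first half of the proof of Theorem 2 is in the spirit of their work. The formulation of testing is modelled on Boman's theorem that a function on $\mathbb R^n$ is smooth if it is smooth along all smooth curves [7].

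Hofmann [11] models HOAS with presheaves on ground contexts, where naturality captures the syntactic functions of ground arguments. The occurrence test in Lemma 17(a) is the familiar obstruction to going further with such contexts. If variables of all types are allowed, naturality implies definability by the Yoneda lemma. Corollary 18 finds the exact order needed between these two cases. Its faithfulness part is known, and holds already for first-order contexts by Statman's reduction of every type to the type of binary trees; see [18]. To our knowledge, fullness is new.

Categories of contexts of bounded order also appear in the algebraic theories of Fiore and Mahmoud [9] and of Arkor and McDermott [2]. A different line of work characterizes definability by invariance under Kripke logical relations. It includes the results of Plotkin [16] and of Jung and Tiuryn [13], and Atkey's application to HOAS [3]. The tests used here involve only composition with definable maps out of one fixed type.

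Two ideas in Sect. 6 are borrowed. Equation (4) is the usual argument that every simple type is a retract of a reflexive object [17], carried out for the relation $\sim$. Lemma 14 is close to Hindley's completeness theorem for type assignment [10], with the terms $G_\pi$ taking the place of variables of arbitrary type.

It remains to formalize these results in Isabelle/HOL. The recursion following Corollary 19 is a candidate for the type-class definition of abstr proposed in [15], extended from arbitrary arity to arbitrary order.
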